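# Stabilizing and Nearly Optimal Control Schemes for Discrete-Time Nonlinear Systems Using the Least Number of Continuous Actors

Claude

*Autonomous unpublished manuscript*

**Abstract:** Convergence criteria for value iteration with finite approximation errors presuppose an action network that is nearly greedy at every state. A continuous network cannot always be. This paper determines how many continuous control laws (actors) are needed when the critic selects one of them at each state. The systems are smooth and $n$-dimensional, with a coercive utility and an optimal cost bounded by a $\mathcal K_\infty$ function. In general, $n+1$ actors are nearly optimal, while $n$ may be unable even to stabilize. The main result is that, if the system is affine in an unconstrained input and one input direction never vanishes, two actors stabilize it globally in every dimension. One actor is not enough. Suppose further that the utility is $|x|^2+|u|^2$, the input gain is at least one, the drift is bounded by $L|x|$ and the optimal cost by $\gamma|x|^2$, with fixed $L\ge2$ and $\gamma\ge1+3L^2$. Then the worst-case cost ratio with a fixed number $M\ge2$ of actors is $n^{2\log_M L+o(1)}$. For given $n$, this ratio equals one exactly when $M\ge n+1$.

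**Keywords:** Adaptive dynamic programming, value iteration, nonlinear system, switching feedback, covering dimension.

## 1. INTRODUCTION

Adaptive dynamic programming (ADP) represents the performance index function by a critic network and the control law by an action network. Neither is exact, so the effect of their errors on value iteration is a central question. Wei and Liu [2014] allow an arbitrary positive semi-definite initial function and give a criterion on the relative error of each iteration. Their algorithm reduces the errors of both networks until the criterion holds. Related guarantees are given in Lincoln and Rantzer [2006], Heydari [2016] and Granzotto et al. [2026].

Such an algorithm needs a control error that can be reduced. However, an action network with continuous activations is continuous, and a controllable system may have no continuous stabilizing feedback (Brockett [1983]; Meadows et al. [1995]). Analyses of ADP commonly assume that one exists (Al-Tamimi et al. [2008]; Heydari [2016]). General stabilization theorems instead use discontinuous feedback, built from threshold networks (Sontag [1992]), from control Lyapunov functions (Clarke et al. [1997]; Kellett and Teel [2004]), or from locally finite families of patches (Ancona and Bressan [1999]). A covering argument, familiar from topological complexity (Smale [1987]; Farber [2003]), reduces the number of continuous pieces to $n+1$. In continuous time, two vector fields can make a manifold controllable (Levitt and Sussmann [1975]), but those fields are chosen freely and need not be closed loops of a given plant. We know of no earlier bound for discrete-time plants that is independent of $n$, and no estimate of the performance lost by using fewer pieces.

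This paper addresses both questions. First, value iteration over a finite bank of actors is described. Second, it is proved that two actors stabilize every affine system satisfying Assumptions 1 and 2 below. Third, it is shown that one actor does not suffice for these systems, and that $n+1$ may be required without Assumption 2. Fourth, for a class with quadratic utility and linear growth, the exact exponent of the loss caused by using $M$ actors is found. Two analytical examples close the paper.

## 2. PROBLEM FORMULATION

Consider the system and performance index

$$x_{k+1}=F(x_k,u_k),\qquad J(x_0,\underline u_0)=\sum_{k=0}^\infty U(x_k,u_k),\tag{1}$$

with $x_k\in\mathbb R^n$ and $u_k\in\mathbb R^m$. The infimum $J^*(x_0)$ over all control sequences satisfies

$$J^*(x)=\inf_u\{U(x,u)+J^*(F(x,u))\}.\tag{2}$$

Throughout, $|\cdot|$ is the Euclidean norm, $X=\mathbb R^n\setminus\{0\}$, and smooth means $C^\infty$. The class $\mathcal K_\infty$ consists of the increasing homeomorphisms of $[0,\infty)$.

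**Assumption 1.** $F$ is smooth, $U$ is continuous, $F(0,0)=0$ and $U(0,0)=0$. There are $\alpha,\beta\in\mathcal K_\infty$ such that $U(x,u)\ge\alpha(|x|+|u|)$ and $J^*(x)\le\beta(|x|)$.

This is a form of asymptotic controllability. If controls can be chosen so that $|x_k|+|u_k|$ obeys a $\mathcal{KL}$ bound, then the $\mathcal{KL}$ lemma of Sontag [1998] gives $\alpha(|x_k|+|u_k|)\le\tilde\alpha(|x_0|)2^{-k}$ for some $\alpha,\tilde\alpha\in\mathcal K_\infty$. One can then take $U=\alpha(|x|+|u|)$.

**Assumption 2.** $F(x,u)=f(x)+g(x)u$, and there is a unit vector $e\in\mathbb R^m$ such that $g(x)e\ne0$ for all $x\in\mathbb R^n$.

The second condition holds, for example, whenever $g$ has full column rank.

An *actor* is a continuous map $\mu:\mathbb R^n\to\mathbb R^m$ that vanishes at the origin and is smooth on $X$. A *bank* is a list $\mathcal M=(\mu_1,\dots,\mu_M)$ of actors. Let $J_{\mathcal M}(x_0)$ be the infimum of the cost over all index sequences $l_0,l_1,\dots$, with $u_k=\mu_{l_k}(x_k)$. The bank is *stabilizing* if $J_{\mathcal M}(x)\le\bar\beta(|x|)$ for some $\bar\beta\in\mathcal K_\infty$.

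To measure performance, fix $L\ge2$ and $\gamma\ge1+3L^2$. Let $\mathcal C_n$ be the class of $n$-dimensional problems that satisfy both assumptions and

$$U=|x|^2+|u|^2,\quad |f(x)|\le L|x|,\quad |g(x)e|\ge1,\quad J^*(x)\le\gamma|x|^2.\tag{3}$$

The worst-case cost ratio with $M$ actors is

$$R_M(n)=\sup_{\mathcal C_n}\ \inf_{\mu_1,\dots,\mu_M}\ \sup_{x\in X}\frac{J_{\mathcal M}(x)}{J^*(x)}.\tag{4}$$

## 3. GENERALIZED VALUE ITERATION WITH FINITELY MANY CONTINUOUS ACTORS

This section first reduces the design to the construction of a bank. Banks are then constructed, and matching lower bounds are proved.

### 3.1 Derivation of the Value Iteration Algorithm Over a Bank of Actors

Let $V_0=\Psi$, where $\Psi\ge0$ is continuous and $\Psi(0)=0$. For $i=0,1,\dots$, set

$$V_{i+1}(x)=\min_{1\le l\le M}\{U(x,\mu_l(x))+V_i(F(x,\mu_l(x)))\}.\tag{5}$$

The minimization is a comparison of $M$ numbers, so it introduces no control error. The next lemma is of a standard type (cf. Bertsekas [2017]).

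**Lemma 1.** Let Assumption 1 hold and let $\mathcal M$ be stabilizing. Then $V_i\to J_{\mathcal M}$ pointwise, and $J_{\mathcal M}$ is continuous. Any feedback $u=\mu_{\sigma(x)}(x)$ with

$$\sigma(x)\in\arg\min_l\{U(x,\mu_l(x))+J_{\mathcal M}(F(x,\mu_l(x)))\}\tag{6}$$

has cost $J_{\mathcal M}$ and makes the origin globally asymptotically stable.

**Proof.** The minimum in (6) equals $J_{\mathcal M}(x)$. Along the closed loop, therefore,

$$\sum_k\alpha(|x_k|)\le\sum_kU(x_k,u_k)\le J_{\mathcal M}(x_0)\le\bar\beta(|x_0|).$$

This gives the cost, stability and attractivity. It also gives $V_i(x_0)\le J_{\mathcal M}(x_0)+\Psi(x_i)$ with $\Psi(x_i)\to0$.

The iterates from $\Psi=0$ lie below $V_i$ and are nondecreasing. Their limit is $J_{\mathcal M}$, by a diagonal argument on the minimizing index sequences. Hence $V_i\to J_{\mathcal M}$. Finally, $J_{\mathcal M}$ is the supremum of the iterates from $0$ and the infimum of the iterates from $\bar\beta(|\cdot|)$. All these iterates are continuous, so $J_{\mathcal M}$ is both lower and upper semicontinuous. ∎

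The feedback (6) is static and time-invariant. For $M=2$, it switches on the sign of one continuous function.

### 3.2 Properties and Construction of Stabilizing Banks

For $0<\epsilon<1$, call a move $(x,u)\in X\times\mathbb R^m$ *$\epsilon$-good* if

$$(1-\epsilon)U(x,u)+J^*(F(x,u))<J^*(x).\tag{7}$$

Along any sequence of such moves $(y_k,u_k)$,

$$(1-\epsilon)\sum_kU(y_k,u_k)\le J^*(y_0),\qquad \alpha(|y_k|)\le\beta(|y_0|).\tag{8}$$

In particular, an infinite sequence of good moves converges to the origin, and good controls at $x$ tend to zero as $x\to0$.

**Lemma 2.** Under Assumption 1, $J^*$ is continuous, the set of $\epsilon$-good moves is open, and every $x\in X$ has an $\epsilon$-good control.

**Proof.** Fix a nearly optimal control sequence for $x$. Its states tend to zero. Applying its first $N$ controls from $x'$ gives

$$J^*(x')\le\sum_{k<N}U(x'_k,u_k)+\beta(|x'_N|).$$

Letting $x'\to x$ and then $N\to\infty$ proves upper semicontinuity. For states converging to $x$, nearly optimal controls are uniformly bounded, so a subsequence converges term by term. Fatou's lemma then gives lower semicontinuity. Openness follows from continuity. Any $u$ within $\epsilon\alpha(|x|)/2$ of the infimum in (2) satisfies (7). ∎

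We use two classical facts of dimension theory (Engelking [1978]).

- **(D1), Ostrand.** Every open cover of $X$ has a locally finite open refinement that is the union of $n+1$ families of pairwise disjoint sets.
- **(D2), Lebesgue.** If a closed unit cube in $\mathbb R^\nu$ is covered by relatively open sets of diameter less than one, then some point belongs to at least $\nu+1$ of them.

The first theorem is the covering argument mentioned in the Introduction, and it serves as a benchmark.

**Theorem 1.** Under Assumption 1, for every $\epsilon\in(0,1)$ there is a bank of $n+1$ actors with $J_{\mathcal M}\le J^*/(1-\epsilon)$.

**Proof.** By Lemma 2 and (D1), $X$ has a locally finite open cover $\{B_a\}$, split into $n+1$ disjoint families, such that a constant control $\bar u_a$ is good throughout $B_a$. Choose smooth $\phi_a:X\to[0,1]$ supported in $B_a$, with the sets $\{\phi_a=1\}$ covering $X$. Let $\mu_l$ be the sum of $\phi_a\bar u_a$ over the $l$th family. By (8), it extends continuously to the origin with value zero. At every state of $X$ some actor is good, so (8) gives the bound. ∎

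With fewer actors, there can be states at which none is good. The key observation is that several reachable states can replace several actors. Given $s$ distinct states and $K$ actors, getting stuck from all $s$ states imposes $Ks$ independent equations on an $n$-dimensional initial state.

**Lemma 3.** Let Assumptions 1 and 2 hold, and let $K,s$ be positive integers with $Ks\ge n+1$. Let $\mathcal S$ be a union, possibly empty, of spheres centered at the origin whose radii are positive and do not accumulate in $(0,\infty)$. Let $P\subset\mathbb R^n$ be countable and let $Z$ be closed in $X$. Let $\xi_1,\dots,\xi_s$ be smooth maps from an open neighborhood of $Z$ into $\mathbb R^n$. Suppose that, for some $\ell\in\mathcal K_\infty$ and all $x\in Z$:

(a) $|\xi_j(x)|\le\ell(|x|)$ and $\xi_j(x)\notin\mathcal S$ for every $j$;

(b) the points $\xi_j(x)$ are pairwise distinct, or one of them belongs to $P$.

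Then, for every $\epsilon\in(0,1)$ and $\eta\in\mathcal K_\infty$, there are $K$ actors, and an open set $\mathcal O\supset\mathcal S$ on which they vanish, with the following property. For each $x\in Z$, a finite, possibly empty, sequence of $\epsilon$-good moves leads from some $\xi_j(x)$ to a state $x'$ with $|x'|<\eta(|x|)$. Each move is made by one of the actors at a state outside $\mathcal O$.

**Proof.** *Step 1: random piecewise smooth laws.* By Lemma 2, each $z\in X$ has a control $\bar u$ and a radius $0<r<|z|/4$ such that, for every $y$ in the open ball $B(z,3r)$:

- the move $(y,\bar u+te)$ is good whenever $|t|\le r$;
- the oscillation of $J^*$ on $B(z,3r)$ is less than $(1-\epsilon)\alpha(|y|)$.

Cover each closed dyadic shell by finitely many balls $B(z,r)$ with centers in that shell. This gives data $(z_a,r_a,\bar u_a)$, $a\in\mathbb N$, such that the balls $B(z_a,r_a)$ cover $X$ and the balls $B_a=B(z_a,3r_a)$ are locally finite in $X$. By (7) and the oscillation bound, a sequence of good moves visits each $B_a$ at most once.

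Let $\{\chi_a\}$ be a smooth partition of unity on $X$ subordinate to $\{B_a\}$. For $l=1,\dots,K$, put

$$p_l=\sum_a\chi_aP_{la},$$

where the $P_{la}$ are independent random polynomials of degree less than $s$. Each coefficient vector is uniformly distributed in a ball about zero. That ball is so small that $|P_{la}|\le r_{a'}/2$ on $B_a$ whenever $B_{a'}$ meets $B_a$. Thus $|p_l|\le r_a/2$ on $B_a$.

Write $h_a(y)=|y-z_a|-2r_a$, and define

$$D_{la}=\{y\in B_a:h_a(y)<p_l(y)\},\qquad \Sigma_l=\bigcup_a\{y\in B_a:h_a(y)=p_l(y)\}.$$

Then $B(z_a,r_a)\subset D_{la}\subset B(z_a,5r_a/2)$, and $\Sigma_l$ is closed in $X$. The least index $a_l(y)$ for which $y\in D_{la}$ is locally constant on $X\setminus\Sigma_l$. Hence

$$v_l(y)=\bar u_{a_l(y)}+p_l(y)e$$

is smooth and good on $X\setminus\Sigma_l$.

Call a move *legal* if it applies some $v_l$ at a state of $X\setminus(\Sigma_l\cup\mathcal S)$. Call a state *free* if some sequence of legal moves from it is infinite or ends at the origin. The origin itself is free. We claim that, almost surely, every $x\in Z$ has a free $\xi_j(x)$.

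*Step 2: the equations forced by a failure.* Suppose that $\xi_1(x),\dots,\xi_s(x)$ are distinct and none is free. Mark these $s$ states. For $j=1,\dots,s$ in turn, extend a path from $\xi_j(x)$ as long as some legal move leads to an unmarked state outside $\mathcal S$, and mark each new state.

Since no starting state is free, the paths are finite and avoid the origin. By construction they are disjoint and avoid $\mathcal S$. At the last state $y$ of each path, for each $l$, one of the following holds for some $a$:

1. $y\ne z_a$ and $p_l(y)=h_a(y)$;
2. $F(y,\bar u_a+p_l(y)e)=y'$ for a marked state $y'$;
3. $|F(y,\bar u_a+p_l(y)e)|$ is one of the radii of $\mathcal S$.

In case 2,

$$p_l(y)=\frac{\langle y'-F(y,\bar u_a),\,g(y)e\rangle}{|g(y)e|^2}.$$

In case 3, $p_l(y)$ is a root of a quadratic whose coefficients are smooth in $y$ and whose leading coefficient is $|g(y)e|^2>0$. Where the discriminant is positive, each root is a smooth function of $y$. Where it vanishes, the root equals the abscissa of the vertex, which is smooth everywhere.

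Thus in all cases $p_l(y)=\Theta(y,y')$, with $y'$ marked. Here $\Theta$ belongs to a fixed countable family of smooth functions with open domains, and this family does not depend on the random polynomials.

*Step 3: counting dimensions.* Define the *type* of a failure to consist of:

- the lengths of the paths and the indices $(l,a)$ of their moves;
- for each of the $Ks$ terminal equations, the function $\Theta$ and the position of $y'$ in the list of marked states;
- the finite set $A$ of indices $a$ for which $B_a$ contains a marked state.

There are countably many types. Fix one, with $N$ moves in total, and let $t\in\mathbb R^N$ list the values $p_l(y)$ used in these moves. Every marked state is then a smooth function of $(x,t)$ that does not otherwise involve the polynomials.

Let $c\in\mathbb R^D$ collect the coefficients of all $P_{la}$ with $a\in A$. The $N$ equations defining $t$ and the $Ks$ terminal equations have the form

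$$E(x,t)c=\theta(x,t),\tag{9}$$

with $E$ and $\theta$ smooth. Each row of $E$ evaluates one function $\sum_{a\in A}\chi_aP_{la}$ at one marked state, and no pair of an index $l$ and a marked state is repeated.

At a failure, $E$ has full row rank. To see this, prescribe arbitrary values of $p_l$ at the marked states, which are distinct. Each $B_a$ contains at most one state of each path, hence at most $s$ marked states. A polynomial $P_{la}$ of degree less than $s$ can interpolate the prescribed values at those states. Since the $\chi_a$ sum to one, $p_l$ then takes all the prescribed values.

Over the open set of $(x,t)$ on which (9) is defined and $E$ has full row rank, the solutions $(x,t,c)$ of (9) form a smooth manifold of dimension

$$(n+N+D)-(N+Ks)=D+n-Ks<D.$$

Its projection to $\mathbb R^D$ has Lebesgue measure zero. Since $c$ has a density, each type occurs with probability zero.

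For a fixed point of $P\cap X$ outside $\mathcal S$, the same argument applies with one path and no variable $x$. The dimension is then $D-K<D$. So all these points are almost surely free, and the claim follows from (a) and (b). Fix polynomials for which it holds.

*Step 4: smoothing.* For $x\in Z$, follow a legal path witnessing that some $\xi_j(x)$ is free. Stop at the first state of norm less than $\eta(|x|)$, which exists by (8).

By continuity, the same $j$ and the same sequence of indices $l$ work for every $\tilde x$ in a compact neighborhood of $x$ in $Z$. We may also arrange that the moves are made at states of norm at least $\eta(|\tilde x|)/2$. Cover each compact set $Z\cap\{2^q\le|x|\le2^{q+1}\}$ by finitely many such neighborhoods, intersected with that set.

Let $C_l$ be the set of all states at which the resulting paths use $v_l$. The contribution of the $q$th shell is compact, avoids $\Sigma_l\cup\mathcal S$, and by (8) lies in

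$$\tfrac12\eta(2^q)\le|y|\le\alpha^{-1}\big(\beta(\ell(2^{q+1}))\big).$$

These annuli are locally finite in $X$, so $C_l$ is closed in $X$.

Choose a smooth $\lambda_l:X\to[0,1]$ that equals one on $C_l$ and vanishes on an open neighborhood $\mathcal O_l$ of $\Sigma_l\cup\mathcal S$. Then $\mu_l=\lambda_lv_l$, extended by zero, is smooth on $X$, and it is continuous at the origin by (8). These actors reproduce all the selected paths. Take $\mathcal O=\bigcap_l\mathcal O_l$. ∎

Finite stages are joined by the following observation.

**Lemma 4.** Let Assumption 1 hold, let $0<\epsilon<1$, and let $\alpha(|x|)\le W(x)\le\bar\beta(|x|)$ with $\bar\beta\in\mathcal K_\infty$. Suppose that from every $x\in X$ the bank $\mathcal M$ can reach, in finitely many steps and at cost at most $W(x)$, a state $x'$ with $\bar\beta(|x'|)\le\epsilon\alpha(|x|)$. Then $J_{\mathcal M}\le W/(1-\epsilon)$.

**Proof.** We have $W(x')\le\epsilon W(x)$. Repeat the stage and sum the geometric series. If the origin is reached, the state stays there at no cost. ∎

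We can now prove the main result.

**Theorem 2.** Let Assumptions 1 and 2 hold. For every $M\ge2$, there is a stabilizing bank of $M$ actors. In particular, the system is globally asymptotically stabilized by a static feedback that switches between two actors. For a problem in $\mathcal C_n$, the bank can be chosen so that

$$J_{\mathcal M}(x)\le8(\gamma+3)L^{2T}|x|^2,\qquad T=\Big(\Big\lceil\sqrt{\log_M(n+1)}\Big\rceil+1\Big)^2.\tag{10}$$

**Proof.** We use the norm of the plant state to record past switching decisions. This makes $n+1$ distinct states reachable in few steps, and Lemma 3 then applies with $K=1$.

*Step 1: labeled spheres.* Put $h=\lceil\sqrt{\log_M(n+1)}\rceil$. A *label* is a pair $(\tau,w)$, where $\tau\in\{0,\dots,h\}$ and $w$ is a word of length $h^2$ over $\{1,\dots,M\}$. There are $\Lambda=(h+1)M^{h^2}$ labels.

Fix $b>1$ and let $S_q=\{|x|=b^q\}$ for $q\in\mathbb Z$. Label these spheres with period $\Lambda$, using each label once per period, so that $\tau\equiv q\pmod{h+1}$. Call $S_q$ an *exit sphere* if $\tau=0$ and a *writing sphere* otherwise. Of any two consecutive spheres, at least one is a writing sphere. Let $Z$ be the union of all the spheres and $\mathcal S$ the union of the writing spheres.

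Define the $l$-successor of $(\tau,w)$ as follows. Increase $\tau$ by one modulo $h+1$. If the original $\tau$ was nonzero, delete the first letter of $w$ and append $l$. Otherwise leave $w$ unchanged.

*Step 2: transfers between spheres.* Choose $\ell\in\mathcal K_\infty$ with $\ell(r)\ge r$ and $|f(x)|\le\ell(|x|)$. Given $q$ and $l$, let $q'$ be the least integer such that $b^{q'}>\ell(b^{q+1})$ and $S_{q'}$ carries the $l$-successor of the label of $S_q$. For $b^{q-1}<|x|<b^{q+1}$, the equation

$$|f(x)+t\,g(x)e|=b^{q'}$$

has a unique positive root $t$, which is smooth in $x$. Call $\kappa_{ql}(x)=te$ a *transfer*. With $\ell_1(r)=b^\Lambda\ell(b^2r)$, we have

$$|F(x,\kappa_{ql}(x))|\le\ell_1(|x|),\qquad |\kappa_{ql}(x)|\le\frac{2\ell_1(|x|)}{|g(x)e|}.\tag{11}$$

From any $S_q$, at most $h$ transfers lead to an exit sphere. A further $h$ rounds of $h+1$ transfers write $h^2$ arbitrary letters. Hence, for each word $w$, at most $h+h(h+1)=T-1$ transfers lead to a sphere labeled $(0,w)$. Only the index $l=M$ is needed on exit spheres.

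Fix such a sequence for each pair $(q,w)$. Its composition defines a smooth map $\xi_w$ on $b^{q-1/2}<|x|<b^{q+1/2}$. For $x\in Z$, the $M^{h^2}\ge n+1$ points $\xi_w(x)$ lie on different exit spheres. Their norms are at most $\ell_1^T(|x|)$, where the superscript denotes iteration.

Apply Lemma 3 with $K=1$, $P=\emptyset$, $\epsilon=1/2$ and a function $\eta$ to be chosen below. It gives an actor $\mu$ and an open set $\mathcal O\supset\mathcal S$.

*Step 3: the bank.* For each writing sphere $S_q$, choose a smooth radial $\psi_q:X\to[0,1]$ that equals one on an open annulus $A_q\supset S_q$. Its support is to lie in $\mathcal O\cap\{b^{q-1/2}<|x|<b^{q+1/2}\}$.

Also choose a smooth radial partition of unity $\{\phi_q\}_{q\in\mathbb Z}$ on $X$ such that:

- $\phi_q=1$ on $S_q$, and $\phi_q$ is supported in $b^{q-1}<|x|<b^{q+1}$;
- values strictly between zero and one occur only inside the union of the annuli $A_q$.

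This is possible because every gap between consecutive spheres meets one of these annuli. Define

$$\mu_l=\mu+\sum_{S_q\subset\mathcal S}\psi_q\kappa_{ql}\quad(1\le l<M),\qquad \mu_M=\sum_{q\in\mathbb Z}\phi_q\kappa_{qM}.\tag{12}$$

The sums are locally finite, and (11) gives continuity at the origin. So these are actors. They have three properties:

1. On a writing sphere $S_q$, $\mu_l=\kappa_{ql}$ for every $l$. On an exit sphere $S_q$, $\mu_M=\kappa_{qM}$.
2. At every $x\in X$, some actor is exactly a transfer. This actor is $\mu_1$ inside the annuli $A_q$ and $\mu_M$ outside them.
3. Outside $\mathcal O$, $\mu_1=\mu$.

*Step 4: the cost.* From $x\in X$, one transfer leads to some $z\in Z$. At most $T-1$ more lead to the point $\xi_w(z)$ supplied by Lemma 3. Good moves of $\mu_1$ then lead to a state $x'$ with $|x'|<\eta(\ell_1(|x|))$.

The good moves cost at most $2\beta(\ell_1^T(|x|))$. By (11) and the continuity of $U$, the whole stage costs at most $\bar\beta(|x|)$, for some $\bar\beta\in\mathcal K_\infty$ that satisfies $\bar\beta\ge\alpha$ and does not depend on $\eta$. Choose $\eta$ so that $\bar\beta\circ\eta\circ\ell_1\le\alpha/2$. Lemma 4 gives $J_{\mathcal M}(x)\le2\bar\beta(|x|)$, and Lemma 1 supplies the feedback.

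In $\mathcal C_n$, take $\ell(r)=Lr$, so that $\ell_1(r)=\lambda r$ with $\lambda=b^{\Lambda+2}L\ge2$. Choose $b$ so close to one that $\lambda^{2T}\le2L^{2T}$. The transfers cost at most

$$(1+4\lambda^2)\sum_{k<T}\lambda^{2k}|x|^2\le6\lambda^{2T}|x|^2,$$

and the good moves cost at most $2\gamma\lambda^{2T}|x|^2$. We may therefore take $\bar\beta(r)=4(\gamma+3)L^{2T}r^2$, which proves (10). ∎

If the drift has few short cycles, transfers are unnecessary and it is enough to switch the input off. The optimal cost when the first $d$ inputs are forced to be zero is

$$J^{[d]}(x)=\sum_{k<d}U(f^k(x),0)+J^*(f^d(x)).$$

**Theorem 3.** Let Assumptions 1 and 2 hold, let $K\ge1$, and put $d=\lfloor n/K\rfloor$. Suppose that $f$ has at most countably many periodic points of period at most $d$. Then, for every $\epsilon\in(0,1)$, there are $K$ actors which, together with the zero law, form a stabilizing bank with

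$$J_{\mathcal M}\le(1-\epsilon)^{-2}J^{[d]}.\tag{13}$$

**Proof.** The function $W=J^{[d]}/(1-\epsilon)$ is continuous and vanishes at the origin. So $\alpha(|x|)\le W(x)\le\bar\beta(|x|)$ for some $\bar\beta\in\mathcal K_\infty$.

Apply Lemma 3 with $Z=X$, $\mathcal S=\emptyset$, $s=d+1$, $\xi_j=f^{j-1}$ and $\eta=\bar\beta^{-1}\circ(\epsilon\alpha)$. Let $P$ be the set of periodic points of period at most $d$. We have $Ks\ge n+1$, and (b) holds because a repetition among $x,f(x),\dots,f^d(x)$ is a point of $P$.

A stage consists of $j\le d$ zero inputs followed by good moves. Its cost is at most $J^{[j]}(x)/(1-\epsilon)\le W(x)$. Lemma 4 gives (13). ∎

### 3.3 Lower Bounds on the Number of Actors

The bounds in this subsection hold for all continuous laws and all switching sequences. Cutoff functions take values in $[0,1]$.

**Lemma 5.** For every $\nu\ge1$, there is a smooth $\omega:\mathbb R^\nu\times\mathbb R\to[0,1]$ such that:

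(i) for each $y$, there is a $z$ with $|z|\le\min\{1,|y|\}$ and $\omega(y,z)=0$;

(ii) $\omega(y,0)=1$ for $|y|\ge2$;

(iii) given at most $\nu$ continuous real functions $z_j$ on $Q=[2,3]^\nu$ and numbers $\lambda_j\ge1$, there is a $y\in Q$ with $\omega(\lambda_jy,z_j(y))=1$ for every $j$.

**Proof.** Choose smooth cutoffs $\phi_a$ on $\mathbb R^\nu$, with locally finite supports of diameter less than one, such that the sets $\{\phi_a=1\}$ cover $\mathbb R^\nu$. Choose smooth cutoffs $\sigma_a$ on $\mathbb R$ that attain the value one and have pairwise disjoint supports in $(0,1)$. Let $\zeta$ be a smooth cutoff equal to zero for $|y|\le1$ and to one for $|y|\ge2$. Put

$$\omega(y,z)=\zeta(y)\Big(1-\sum_a\phi_a(y)\sigma_a(z)\Big).$$

Properties (i) and (ii) are immediate. The sets $\{y\in Q:\phi_a(\lambda_jy)\sigma_a(z_j(y))>0\}$ are relatively open and have diameter less than one. For fixed $j$ they are disjoint, so no point lies in more than $\nu$ of them. By (D2), they do not cover $Q$, which proves (iii). ∎

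**Theorem 4.** For every $n$, there is a smooth single-input system, with $U=|x|^2+u^2$ and $J^*\le2|x|^2$, for which the closed loops of any $n$ continuous laws have a common nonzero fixed point. Hence, under Assumption 1 alone, the least number of actors that always suffices for stabilization is $n+1$.

**Proof.** Take $\nu=n$ and

$$x_{k+1}=\omega(x_k,u_k)x_k.\tag{14}$$

By Lemma 5(i), the origin is reached in one step at cost at most $2|x|^2$. Lemma 5(iii), with $z_j=\mu_j$ and $\lambda_j=1$, gives the common fixed point. Sufficiency of $n+1$ actors is Theorem 1. ∎

We now determine the ratio (4).

**Theorem 5.** Fix $L\ge2$ and $\gamma\ge1+3L^2$.

(a) $R_1(n)=\infty$ for every $n\ge2$. Indeed, some system in $\mathcal C_n$ has no continuous globally stabilizing feedback.

(b) Let $M,n\ge2$, let $T$ be as in (10), and let $j\ge0$ be the largest integer with $\sum_{k=1}^jM^k\le n-1$. Then

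$$\tfrac12L^{2j}\le R_M(n)\le8(\gamma+3)L^{2T}.$$

Consequently, for fixed $M\ge2$,

$$R_M(n)=n^{2\log_ML+o(1)}\qquad(n\to\infty).\tag{15}$$

(c) $R_M(n)=1$ if and only if $M\ge n+1$.

**Proof.** (a) Let $\theta:\mathbb R\to[1,2]$ be smooth, with $\theta(0)=2$ and $\theta(z)=1$ for $|z|\ge1$. Let $\zeta$ be a smooth cutoff supported in $(-1/2,1/2)$ with $\zeta(0)=1$. Consider

$$y_{k+1}=y_k\,\zeta(y_k-\theta(z_k)),\qquad z_{k+1}=u_k,$$

with any remaining coordinates mapped to zero. Take $u_0=1$ if $y_1\in(3/2,5/2)$ and $u_0=0$ otherwise, and then take $u_1=0$. This reaches the origin at cost at most $4|x_0|^2$, so the system belongs to $\mathcal C_n$.

For a continuous law $\mu$, consider the function $z\mapsto\mu(\theta(z),z)-z$, with the remaining coordinates zero. A zero of this function gives a nonzero fixed point. Otherwise it has constant sign. If it is positive, the trajectory from $(1,1)$ keeps $y_k=1$ forever. If it is negative, the trajectory from $(1,-1)$ does so. In each case the cost is infinite.

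(b) The upper bound follows from (10) and $J^*\ge|x|^2$. For the lower bound, take $\nu=n-1$ and

$$y_{k+1}=L\,\omega(y_k,z_k)y_k,\qquad z_{k+1}=u_k.$$

Choose $u_0$ by Lemma 5(i) so that $\omega(y_1,u_0)=0$, and take $u_1=0$. This gives $J^*\le(1+3L^2)|x|^2$, so the system belongs to $\mathcal C_n$. For $y\in Q$, it also gives

$$J^*(y,0)\le(1+L^2)|y|^2+2\le2L^2|y|^2.$$

Given $M$ continuous laws, define continuous functions indexed by words by

$$z_\emptyset(y)=0,\qquad z_{wl}(y)=\mu_l(L^{|w|}y,z_w(y)),$$

where $|w|$ is the length of $w$. There are at most $n-1$ nonempty words of length at most $j$. By Lemma 5(ii) and (iii), some $y\in Q$ satisfies $\omega(L^{|w|}y,z_w(y))=1$ for all $|w|\le j$.

By induction, every switching sequence from $(y,0)$ gives $y_{j+1}=L^{j+1}y$. Its cost is at least $L^{2j+2}|y|^2$, which proves the lower bound. Finally, $j=\log_Mn+O(1)$ and $T=\log_Mn+O(\sqrt{\log n})$, which gives (15).

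(c) Theorem 1 gives $R_M(n)=1$ for $M\ge n+1$. Since $R_M(n)$ is nonincreasing in $M$, it remains to prove $R_n(n)>1$.

Let $Q=[2,3]^n$ and $A=\operatorname{diag}(-2,\dots,-2,-1)$, and let $\mathbf e_n$ be the last coordinate vector. Choose finitely many disjoint compact plates, perpendicular to $\mathbf e_n$ and of diameter less than $1/4$, such that each point of $AQ$ lies within $1/8$ of a plate along the direction $\pm\mathbf e_n$. To obtain them, cover the projection of $AQ$ by small cubes and stack copies of each cube at spacing $1/8$, using different heights for different cubes. For $n=1$, the plates are points.

Surround the plates by disjoint open sets $H_a$ of diameter less than $1/4$. Choose smooth cutoffs as follows:

- $\chi=1$ on the plates, with support in $\bigcup_aH_a$;
- $\zeta_1=1$ on $Q$, with support in $(1,\infty)^n$;
- $\zeta_2=1$ on $(-\infty,-3/2]^n$, with support in $(-\infty,-1)^n$.

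Define

$$f(x)=-2\zeta_1(x)x+\tfrac12\zeta_2(x)(1-\chi(x))\mathbf e_n,\qquad g=\mathbf e_n.$$

The zero input reaches the origin within three steps at cost at most $6|x|^2$. So this system belongs to $\mathcal C_n$.

For $x\in Q$ and $y=F(x,u)$, completing the square gives

$$U(x,u)+|y|^2=c(x)+2|y-Ax|^2,$$

where $c$ is bounded on $Q$ and independent of $u$. Steering to a nearby plate, where $f=0$, gives $J^*(x)\le c(x)+1/32$.

On the other hand, the total cost is at least $c(x)+1/8$ unless $|y-Ax|<1/4$ and $y\in\bigcup_aH_a$. Indeed, if the first condition fails, the square contributes at least $1/8$. If only the second fails, then $f(y)=\mathbf e_n/2$, and the next input and state contribute $u_1^2+(u_1+1/2)^2\ge1/8$.

For $n$ continuous laws, consider the sets

$$\{x\in Q:\ |F(x,\mu_l(x))-Ax|<1/4,\ F(x,\mu_l(x))\in H_a\}.$$

They are relatively open, have diameter at most $3/4$, and are disjoint for fixed $l$. By (D2), some $x\in Q$ lies in none of them, and there $J_{\mathcal M}(x)\ge J^*(x)+3/32$. Since $J^*$ is bounded on $Q$, it follows that $R_n(n)>1$. ∎

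**Remark 1.** Several ingredients come from earlier work. Ordered patches are used by Ancona and Bressan [1999], and polynomial perturbations combined with a dimension count by Sauer et al. [1991]. The idea that an orbit can be made to meet a boundary at most $n$ times appears in topological dynamics (Lindenstrauss [1995]). Counting branches against a covering invariant follows Smale [1987]. The new elements are Lemma 3, which handles noninvertible controlled dynamics whose trajectories can merge, and the use of the plant state as a register in Theorem 2. Together they remove the dependence of the number of actors on $n$ and attain the exponent in (15).

### 3.4 Summary of the Control Scheme With Two Actors

Algorithm 1 collects the construction under Assumptions 1 and 2.

**Algorithm 1.** Generalized value iteration with two actors

*Initialization:*

- Choose a continuous $\Psi\ge0$ with $\Psi(0)=0$.
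- Construct the labeled spheres and transfers of Theorem 2 with $M=2$.
- Obtain $\mu$ from Lemma 3, and form $\mu_1,\mu_2$ by (12).

*Iteration:*

1. Set $V_0=\Psi$.
2. Iterate (5), whose limit is $J_{\mathcal M}$.
3. Return $\mu_1$, $\mu_2$ and the selector (6).

**Remark 2.** The construction proves existence. It uses $J^*$, and it bounds neither the number of neurons nor the training effort. The actors do not have to be implemented exactly, however. Since $J_{\mathcal M}$ is continuous, on any compact subset of $X$ sufficiently accurate approximations of them still decrease $J_{\mathcal M}$ by at least $\alpha(|x|)/2$.

**Remark 3.** In $\mathcal C_n$, critic errors in (5) can be treated by the argument of Wei and Liu [2014]. Put $\varphi+1=8(\gamma+3)L^{2T}$. By (10), $J_{\mathcal M}(F)\le\varphi U$ along the feedback (6). Suppose that $\hat V_i\le c_iJ_{\mathcal M}$ with $c_i\ge1$, and that $\hat V_{i+1}$ exceeds its target by a factor of at most $\vartheta\ge1$. Then one can take

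$$c_{i+1}=\vartheta\,\frac{1+\varphi c_i}{1+\varphi}.$$

This sequence is bounded when $\vartheta<1+1/\varphi$, a condition that now concerns only the critic.

## 4. EXAMPLE STUDIES

Both examples are analytical, and no simulations are reported.

**Example 1.** Apply the algorithm of Wei and Liu [2014] to system (14), with $\Psi=3|x|^2$ and an exact critic. Their first test requires $\hat V_1\le\vartheta_1\Upsilon_1$ with $\vartheta_1<1+1/\varphi_0$. Here $\Upsilon_1=\min_u\{U+\Psi\circ F\}$, and $\varphi_0$ must satisfy $\Psi\circ F\le\varphi_0U$.

Lemma 5(ii) gives $\varphi_0\ge3$, so the test requires $\vartheta_1<4/3$. Lemma 5(i) gives $\Upsilon_1\le2|x|^2$. But every continuous action network has a nonzero closed-loop fixed point, at which $\hat V_1\ge4|x|^2$. Thus $\vartheta_1\ge2$, regardless of the size of the network or how often it is retrained. The same holds for the best of any $n$ such networks.

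**Example 2.** The torsional pendulum in Wei and Liu [2014] has

$$f(x)=\begin{bmatrix}x_1+0.1x_2\\-0.49\sin x_1+0.98x_2\end{bmatrix},\qquad g=\begin{bmatrix}0\\0.1\end{bmatrix}.$$

It can be steered to the origin in two steps with inputs of size $O(|x|)$. So both assumptions hold for every positive definite quadratic utility.

If $x'=f(x)$ and $f(x')=x$, then $x_2'=-x_2$, and

$$3.96|x_2|=0.49|\sin x_1-\sin x_1'|\le0.049|x_2|.$$

Hence the only points of period at most two are $(k\pi,0)$, $k\in\mathbb Z$, and Theorem 3 applies. One actor with an on–off switch achieves cost at most $(1-\epsilon)^{-2}J^{[2]}$ from every initial state. Two actors with such a switch achieve at most $(1-\epsilon)^{-2}J^{[1]}$. By Theorem 1, three actors achieve at most $(1-\epsilon)^{-1}J^*$.

## 5. CONCLUSION

The error of a continuous action network can have a topological floor that training does not remove. Under Assumption 1, the worst-case number of actors is $n+1$, both for stabilization and for near-optimality. For affine systems with an unconstrained input and a nonvanishing input direction, two actors stabilize in every dimension, and one does not suffice when $n\ge2$. In the class (3), the worst-case cost ratio with a fixed number $M\ge2$ of actors is $n^{2\log_ML+o(1)}$. Whether two actors always suffice under input constraints, and whether they can be trained efficiently, are not settled here.

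## REFERENCES

A. Al-Tamimi, F.L. Lewis, and M. Abu-Khalaf. Discrete-time nonlinear HJB solution using approximate dynamic programming: convergence proof. *IEEE Transactions on Systems, Man, and Cybernetics, Part B*, 38(4): 943–949, 2008.

F. Ancona and A. Bressan. Patchy vector fields and asymptotic stabilization. *ESAIM: Control, Optimisation and Calculus of Variations*, 4: 445–471, 1999.

D.P. Bertsekas. Value and policy iterations in optimal control and adaptive dynamic programming. *IEEE Transactions on Neural Networks and Learning Systems*, 28(3): 500–509, 2017.

R.W. Brockett. Asymptotic stability and feedback stabilization. In *Differential Geometric Control Theory*, 181–191. Birkhäuser, Boston, 1983.

F.H. Clarke, Y.S. Ledyaev, E.D. Sontag, and A.I. Subbotin. Asymptotic controllability implies feedback stabilization. *IEEE Transactions on Automatic Control*, 42(10): 1394–1407, 1997.

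R. Engelking. *Dimension Theory*. North-Holland, Amsterdam, 1978.

M. Farber. Topological complexity of motion planning. *Discrete and Computational Geometry*, 29: 211–221, 2003.

M. Granzotto, R. Postoyan, D. Nešić, L. Buşoniu, and J. Daafouz. Value iteration with stopping criterion: finite iterations, stability, and near-optimality guarantees. arXiv:2606.23229, 2026.

A. Heydari. Theoretical and numerical analysis of approximate dynamic programming with approximation errors. *Journal of Guidance, Control, and Dynamics*, 39(2): 301–311, 2016.

C.M. Kellett and A.R. Teel. Discrete-time asymptotic controllability implies smooth control-Lyapunov function. *Systems & Control Letters*, 52(5): 349–359, 2004.

N. Levitt and H.J. Sussmann. On controllability by means of two vector fields. *SIAM Journal on Control*, 13(6): 1271–1281, 1975.

B. Lincoln and A. Rantzer. Relaxing dynamic programming. *IEEE Transactions on Automatic Control*, 51(8): 1249–1260, 2006.

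E. Lindenstrauss. Lowering topological entropy. *Journal d'Analyse Mathématique*, 67: 231–267, 1995.

E.S. Meadows, M.A. Henson, J.W. Eaton, and J.B. Rawlings. Receding horizon control and discontinuous state feedback stabilization. *International Journal of Control*, 62(5): 1217–1229, 1995.

T. Sauer, J.A. Yorke, and M. Casdagli. Embedology. *Journal of Statistical Physics*, 65: 579–616, 1991.

S. Smale. On the topology of algorithms, I. *Journal of Complexity*, 3(2): 81–89, 1987.

E.D. Sontag. Feedback stabilization using two-hidden-layer nets. *IEEE Transactions on Neural Networks*, 3(6): 981–990, 1992.

E.D. Sontag. Comments on integral variants of ISS. *Systems & Control Letters*, 34: 93–100, 1998.

Q. Wei and D. Liu. Nearly optimal control scheme for discrete-time nonlinear systems with finite approximation errors using generalized value iteration algorithm. In *Preprints of the 19th IFAC World Congress*, Cape Town, South Africa, 2014.
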